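# Exact convergence rates of a smooth Levenberg-Marquardt method at strictly complementary solutions of wLCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Tang solve the weighted linear complementarity problem (wLCP) by a Levenberg-Marquardt method with parameter $\theta\|H\|^\delta$, $1\le\delta\le2$, where $H$ contains the *squares* of the complementarity residuals. We ask how fast this method actually converges. The error bound behind its known superlinear rate fails at every solution when the weight vector is nonzero. We work instead near a strictly complementary, possibly nonisolated, solution at which the unsquared system has an error bound. For nonzero weights, superlinear convergence then occurs only from a set of density zero. For $\delta>1$ and a small line search constant, every other nearby sequence has residual ratio exactly $1/4$. For $\delta=1$ this ratio is never attained. Instead, when the unsquared Jacobian is nonsingular and the line search constant is at most $\theta$, the ratios are given by eigenvalues of a quartic tensor for all such sequences with a limiting direction. One monotone problem can have $2^{n-1}$ different ratios, each on an open set of starting points. At a degenerate solution, with $\delta>1$, the ratios can be arbitrarily close to $1$.

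**Keywords:** weighted linear complementarity problem; Levenberg-Marquardt method; singular solution; exact convergence rate; tensor eigenvalue

**Mathematics Subject Classification:** 65K05, 65H10, 90C33

## 1. Introduction

The weighted linear complementarity problem of Potra [12] asks for $z=(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ with

$$x,s\ge0,\qquad Px+Qs+Ry=b,\qquad xs=w. \tag{1.1}$$

The linear system has $n+m$ equations, $R$ has full column rank, and $w\ge0$. The problem is *column sufficient* [13] if $P\Delta x+Q\Delta s+R\Delta y=0$ and $\Delta x\Delta s\le0$ imply $\Delta x\Delta s=0$. Monotone problems have this property. A solution is *strictly complementary* if $x+s>0$, which is automatic when $w>0$.

Tang and Zhou [15] wrote (1.1) as an equation $\Phi(z)=0$ by means of the weighted Fischer-Burmeister function. He and Tang [7] squared the complementarity components of $\Phi$ to obtain a smooth equation $H(z)=0$. They solved it by a Levenberg-Marquardt (LM) method with parameter $\theta\|H\|^\delta$ and a derivative-free line search. Following [3, 17], they proved convergence of order $1+\delta/2$ under a local error bound for $H$. However, squaring turns each complementarity equation into a double root. We show in Proposition 2.1 that this error bound never holds if $w\ne0$, so the rate of the method is still undetermined.

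Two lines of work treat equations without a Lipschitzian error bound. The first assumes a Hölderian error bound or a Łojasiewicz inequality [1, 16] and gives upper estimates of the rate. The second, which is closest to this paper, extends the classical ratio $1/2$ of Newton's method at a double root. Griewank [6] proved it for singular systems, and Oberlin and Wright [11] for smooth reformulations of complementarity problems. Izmailov, Kurennoy and Solodov [8] covered perturbed Newton methods, including LM with sufficiently small damping. See [4, 5] for acceptance of the unit step and [2] for acceleration.

The results of the second kind assume 2-regularity in some direction, and they cover starting points in a starlike domain. For $H$, 2-regularity at $z^*$ in a direction $e$ requires that $\Phi'(z^*)$ be nonsingular and that no complementarity row of $\Phi'(z^*)$ annihilate $e$. In particular, it fails in all directions at a nonisolated solution. Moreover, for $\delta=1$, the value used in the experiments of [7], the damping is not a small perturbation of Newton's method.

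We analyze a full neighborhood of a strictly complementary solution, without 2-regularity. Our assumption is an error bound for $\Phi$. It holds automatically for column sufficient problems, and it is equivalent to uniform linear decrease of $\|H\|$ (Theorem 3.1). Under this assumption we prove the following.

(i) Every sequence either has order at least $1+\delta$ or converges only linearly. If $w\neq0$, the starting points of the first kind have density zero (Theorem 4.1).

(ii) If $\delta>1$, every sequence of the second kind has residual ratio $(1-\alpha_k/2)^2+o(1)$, where $\alpha_k$ is the step-size. For $\delta<2$, or for column sufficient problems, we also determine the asymptotics of the iterates and of $\alpha_k$ (Theorem 4.2).

(iii) If $\delta=1$, the residual ratio of such a sequence stays above $1/4$. Suppose that $\Phi'(z^*)$ is nonsingular and the line search constant is at most $\theta$. Then limiting directions are eigenvectors of a quartic tensor, their eigenvalues give the ratios, and every nondegenerate local minimizer of the quartic form on the sphere attracts an open set (Theorem 4.3).

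Section 2 describes the method. Section 3 proves linear convergence and Section 4 finds the exact rates. Section 5 gives two examples, and Section 6 concludes.

Products and powers of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_4$ is the $\ell_4$-norm. We write $a\lesssim a'$ if $a\le Ca'$ for a constant $C$ independent of the current point, and $a\asymp a'$ if also $a'\lesssim a$. The value of $C$ may change from line to line.

## 2. The smooth Levenberg-Marquardt method

### 2.1. The reformulation of wLCP

Put $A=(P\ Q\ R)$ and

$$\ell(z)=Az-b,\qquad f_i(z)=x_i+s_i-\sqrt{x_i^2+s_i^2+2w_i},$$

$$\Phi=(\ell,f),\qquad H=(\ell,\tfrac12f^2).$$

Both maps vanish exactly on the solution set $\mathcal Z$ of (1.1). Let $\mathcal L=\{z:\ell(z)=0\}$ and $K=\ker A$, and let $\Pi$ be the orthogonal projector onto $K$. The map $f$ is globally Lipschitz, and it is $C^\infty$ near a strictly complementary solution.

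**Proposition 2.1.** *Let $z^\*\in\mathcal Z$. The bound $\operatorname{dist}(z,\mathcal Z)\lesssim\|H(z)\|$ holds near $z^\*$ if and only if $\mathcal Z$ and $\mathcal L$ coincide near $z^\*$. This is impossible if $w\ne0$.*

*Proof.* On $\mathcal L$ we have $\|H(z)\|\lesssim\operatorname{dist}(z,\mathcal Z)^2$. So the bound forces all points of $\mathcal L$ near $z^*$ to lie in $\mathcal Z$. The converse follows from $\operatorname{dist}(z,\mathcal L)\lesssim\|\ell(z)\|$.

Suppose that the two sets coincide near $z^*$. Then every $\Delta\in K$ satisfies $\Delta x\Delta s=0$ and $s^*\Delta x+x^*\Delta s=0$. For each $i$, one of the linear forms $\Delta x_i,\Delta s_i$ therefore vanishes on $K$, and both vanish if $w_i>0$. As $R$ has full column rank, $\dim K\le\#\{i:w_i=0\}$. Since $\dim K\ge n$, we get $w=0$. □

We therefore place the error bound on $\Phi$.

**Assumption 2.1.** *The solution $z^\*$ is strictly complementary, and $\operatorname{dist}(z,\mathcal Z)\lesssim\|\Phi(z)\|$ near $z^\*$.*

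**Lemma 2.1.** *Let $z^\*$ be a strictly complementary solution. Suppose that* (a) *$\Phi'(z^\*)$ is nonsingular, or* (b) *the problem is column sufficient, or* (c) *$w=0$. Then Assumption 2.1 holds, and*

$$\|f'(z)\Delta\|\lesssim\|z-z^*\|^2\|\Delta\|\qquad\text{for }\Delta\in\ker\Phi'(z^*)\text{ and }z\text{ near }z^*. \tag{2.1}$$

*In case* (b) *with $w>0$, the matrix $\Phi'(z^\*)$ is nonsingular.*

*Proof.* Case (a) is clear. The gradient of $f_i$ with respect to $(x_i,s_i)$ at $z^*$ is

$$(s_i^*,x_i^*)/(x_i^*+s_i^*). \tag{2.2}$$

Hence $\Delta\in\ker\Phi'(z^*)$ satisfies $\Delta x\Delta s\le0$. In case (b) this gives $\Delta x_i=\Delta s_i=0$ whenever $w_i>0$, which also proves the last assertion. If $w_i=0$ and, say, $x_i^*>0=s_i^*$, then $\Delta s_i=0$ and $\partial f_i/\partial x_i=O(s_i^2)$. This proves (2.1) in cases (b) and (c). It also shows that $z^*+\Delta\in\mathcal Z$ for small $\Delta\in\ker\Phi'(z^*)$. For small $\Delta'\perp\ker\Phi'(z^*)$ we conclude that

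$$\|\Phi(z^*+\Delta+\Delta')\|=\|\Phi'(z^*)\Delta'\|+o(\|\Delta'\|)\gtrsim\|\Delta'\|,$$

which is the error bound. □

### 2.2. The algorithm

The following method is from [7]. Its line search is of the type introduced by Li and Fukushima [10].

**Algorithm 2.1.** Fix $\theta,\rho,\gamma\in(0,1)$, $\delta\in[1,2]$ and $z^0$. For $k=0,1,\dots$:

**Step 1:** Stop if $H'(z^k)^TH(z^k)=0$.

**Step 2:** With $\mu_k=\theta\|H(z^k)\|^\delta$, let $d_k$ minimize $\|H(z^k)+H'(z^k)d\|^2+\mu_k\|d\|^2$.

**Step 3:** Let $\alpha_k$ be the largest $\sigma\in\{1,\rho,\rho^2,\dots\}$ such that

$$\|H(z^k+\sigma d_k)\|\le\|H(z^k)\|-\gamma\sigma^2\|d_k\|^2. \tag{2.3}$$

**Step 4:** Set $z^{k+1}=z^k+\alpha_kd_k$.

A sequence that stops at a solution is regarded as constant from then on.

## 3. Local linear convergence

Consider one iteration from a point $z\notin\mathcal Z$ near $z^*$. Denote its parameter, direction and step-size by $\mu$, $d$ and $\alpha$. Write

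$$u=f(z),\quad J=f'(z),\quad D=\operatorname{diag}(u),\quad r=\tfrac12u+Jd,$$

$$\nu=\|u\|_4,\quad h=\|H(z)\|,\quad t=\operatorname{dist}(z,\mathcal Z).$$

A subscript $+$ refers to the next iterate, and an index $k$ refers to $z^k$. We have $h^2=\|\ell\|^2+\nu^4/4$. Under Assumption 2.1,

$$t\asymp\|\ell\|+\nu,\qquad h\asymp\|\ell\|+\nu^2,\qquad t^2\lesssim h\lesssim t. \tag{3.1}$$

Since $H+H'd=(\ell+Ad,Dr)$, the optimality condition in Step 2 reads

$$A^T(\ell+Ad)+J^TD^2r+\mu d=0. \tag{3.2}$$

**Lemma 3.1.** *Under Assumption 2.1 there are $\alpha_\*>0$ and $q<1$ such that, for $z\notin\mathcal Z$ near $z^\*$, we have $\alpha\ge\alpha_\*$, $h_+\le qh$ and*

$$\|d\|\lesssim t,\qquad\|Dr\|\lesssim\sqrt\mu\,t,\qquad\|\ell+Ad\|\lesssim t(\nu^2+\mu)\lesssim th. \tag{3.3}$$

*The constants in (3.3) and $\alpha_\*$ do not depend on $\gamma$. If $\delta=1$, they do not depend on $\theta$ either, although the neighborhood may.*

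*Proof.* Let $\bar z$ be a solution nearest to $z$. Put $e=z-\bar z$ and $\bar d=-\frac12\Pi e-(I-\Pi)e$. Then $\|\bar d\|\le t$ and $A\bar d=-\ell$. Moreover,

$$\tfrac12u+J\bar d=\tfrac12(u-Je)-\tfrac12J(I-\Pi)e=O(t^2+\|\ell\|)=O(h).$$

Let $\varphi$ be the function minimized in Step 2. Then

$$\varphi(d)\le\varphi(\bar d)\le\mu t^2+C\nu^2h^2\le(1+Ch^{2-\delta}/\theta)\,\mu t^2 .$$

This proves the first two estimates in (3.3), and hence $\|r\|\lesssim t$. If $\delta=1$, the factor in parentheses is at most $2$ near $z^*$. The third estimate follows from (3.2), because $\ell+Ad\in\operatorname{range}A$ and $\mu\le h$.

Next, $\mu t^2\lesssim h^2$. For $\sigma\in[0,1]$ we therefore have

$$\|H+H'd\|^2\le\varphi(\sigma\bar d)\le(1-\sigma+C\nu)^2h^2+C\sigma^2h^2.$$

Taking $\sigma$ small and fixed gives $\|H+H'd\|\le(1-c_0)h$ near $z^*$, with $c_0>0$ independent of $\theta$ and $\gamma$. In particular $d\ne0$, so the algorithm does not stop. By Taylor's formula,

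$$\|H(z+\sigma d)\|\le h-c_0\sigma h+C_1\sigma^2\|d\|^2\qquad(0\le\sigma\le1). \tag{3.4}$$

Since $\|d\|^2\lesssim h$ and $\gamma<1$, test (2.3) holds for all $\sigma$ below a fixed threshold. This gives $\alpha_*$. Finally, put $\sigma=\alpha$, multiply (2.3) by $C_1$ and (3.4) by $\gamma$, and add. The result is $h_+\le(1-\gamma c_0\alpha_*/(C_1+\gamma))h$. □

**Theorem 3.1.** *At a strictly complementary solution $z^\*$, the following are equivalent.*

(i) *Assumption 2.1 holds.*

(ii) *There is $q<1$ such that, from every $z\notin\mathcal Z$ near $z^\*$, the algorithm makes a step with $h_+\le qh$.*

*In this case, a sequence started sufficiently near $z^\*$ stays in any prescribed neighborhood of $z^\*$. It converges to some $z^\infty\in\mathcal Z$, and $\|z^k-z^\infty\|\lesssim\sqrt{h_k}$.*

*Proof.* Lemma 3.1 shows that (i) implies (ii). Assume (ii). By (2.3), $\|z^{k+1}-z^k\|\le\sqrt{h_k/\gamma}$. Induction and summation of a geometric series give the assertions on convergence. In particular, $\operatorname{dist}(z^0,\mathcal Z)\lesssim\sqrt{h_0}$. For $z^0\in\mathcal L$ this says $\operatorname{dist}(z^0,\mathcal Z)\lesssim\|f(z^0)\|$. Projecting an arbitrary nearby point onto $\mathcal L$ and using the Lipschitz continuity of $f$ gives (i). □

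## 4. Exact convergence rates

Throughout this section, Assumption 2.1 holds and $z^0\notin\mathcal Z$ is sufficiently near $z^*$. We put $J_*=f'(z^*)$.

### 4.1. Ordinary and exceptional sequences

The first lemma limits how much one step can reduce $f$.

**Lemma 4.1.** *Let $\vartheta=\theta/\|J\|^2$ if $\delta=1$, and $\vartheta=0$ otherwise. Then*

$$\nu_+\ge\Big(1-\frac{\alpha}{2+\vartheta}\Big)\nu-Ch .$$

*Proof.* We may assume $\nu>0$. By (3.3), $\|(I-\Pi)d\|\lesssim\|Ad\|\lesssim h$. With $g=J\Pi d$, we thus have $r=u/2+g+O(h)$ and $u_+=u+\alpha g+O(h)$. Take the inner product of (3.2) with $\Pi d$. Since $\|Du\|=\nu^2$ and $\|D\|\le\nu$, this gives

$$\|Dg\|^2+\mu\|\Pi d\|^2\le\|Dg\|\,(\nu^2/2+C\nu h).$$

If $\delta=1$, then $\mu\ge\theta\nu^2/2$ and $\|Dg\|\le\nu\|J\|\|\Pi d\|$. Hence $\mu\|\Pi d\|^2\ge\frac12\vartheta\|Dg\|^2$ for every $\delta$, and so $\|Dg\|\le\nu^2/(2+\vartheta)+C\nu h$. By the Cauchy-Schwarz inequality,

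$$\nu\nu_+\ge\|Du_+\|\ge\nu^2-\alpha\|Dg\|-C\nu h.$$

Dividing by $\nu$ completes the proof. □

**Theorem 4.1.** *Every sequence is of exactly one of the following two kinds.*

(i) *Ordinary: $\nu_k>0$ for large $k$, $\|\ell(z^k)\|=o(\nu_k^2)$, and*

$$\liminf_{k\to\infty}\frac{h_{k+1}}{h_k}\ge\frac14\quad\text{if }\delta>1,\qquad\liminf_{k\to\infty}\frac{h_{k+1}}{h_k}\ge\Big(\frac{1+\theta}{2+\theta}\Big)^2\quad\text{if }\delta=1.$$

(ii) *Exceptional: $\nu_k\lesssim\|\ell(z^k)\|$ and $t_{k+1}\lesssim t_k^{1+\delta}$ for all $k$.*

*Starting points in $\mathcal L$ give ordinary sequences. Unless $\mathcal Z$ and $\mathcal L$ coincide near $z^\*$, the starting points of exceptional sequences have Lebesgue density zero at $z^\*$. In particular, this holds if $w\ne0$.*

*Proof.* Let $\Omega=\{z:\|\ell\|<\varepsilon\nu\}$, where $\varepsilon\le1$. On $\Omega$ we have $t\asymp\nu$. Lemma 4.1 and (3.3) give, with $C$ independent of $\varepsilon$,

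$$\nu_+\ge(1-\alpha/2-C\varepsilon-C\nu)\nu,\qquad\|\ell_+\|\le(1-\alpha+C\nu)\|\ell\|+C\nu^3.$$

Note that $1-\alpha\le(1-\alpha_*^2/4)(1-\alpha/2)^2$. Fix $\varepsilon$ small and then shrink the neighborhood. We obtain $q_1<1$ such that

$$\frac{\|\ell_+\|}{\nu_+^p}\le q_1\frac{\|\ell\|}{\nu^p}+C\nu^{3-p},\qquad p=1,2.$$

The case $p=1$ shows that a sequence never leaves $\Omega$ after entering it. The case $p=2$ then gives $\|\ell(z^k)\|=o(\nu_k^2)$, so that $h_k\sim\nu_k^2/2$. The rows of $f'(z^\infty)$ have disjoint supports, so (2.2) gives $\|f'(z^\infty)\|\le1$. Lemma 4.1 now yields (i).

Suppose that the sequence never enters $\Omega$. Then $t\asymp\|\ell\|\asymp h$ at each iterate. Also $\|H(z+d)\|+\gamma\|d\|^2\lesssim t^2$, so $\alpha=1$. Hence $t_+\lesssim\|\ell+Ad\|\lesssim t(t^2+t^\delta)$, which is (ii).

It remains to prove the density statement. We may assume $A\ne0$, since otherwise $z^0\in\mathcal L$. We also have $J_*\Pi\ne0$. Otherwise $\|f(z)\|=o(t)$ on $\mathcal L$, and Assumption 2.1 would make $\mathcal Z$ and $\mathcal L$ coincide near $z^*$.

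Let $z_j\to z^*$ be exceptional starting points, with directions $d(z_j)$, and put $\tau_j=\|z_j-z^*\|$. Suppose that $(z_j-z^*)/\tau_j\to e$ with $Ae\ne0$. By (3.3), $(I-\Pi)d(z_j)/\tau_j\to-(I-\Pi)e$. Fix this component in the problem of Step 2 and divide by $\tau_j^4$. We find that $\Pi d(z_j)/\tau_j\to p(e)$, where $p(e)=0$ if $\delta<2$. If $\delta=2$, then $p(e)$ is the minimizer over $p\in K$ of

$$\big\|\operatorname{diag}(J_*e)J_*\big(\tfrac12e-(I-\Pi)e+p\big)\big\|^2+\theta\|Ae\|^2\|p\|^2 .$$

Since $f(z_j+d(z_j))=O(\tau_j^2)$, we obtain

$$J_*(\Pi e+p(e))=0. \tag{4.1}$$

The left side is a homogeneous rational function on $\{Ae\ne0\}$. We claim that it is not identically zero. This is clear if $\delta<2$. If $\delta=2$, optimality of $p(e)$ gives

$$\|\operatorname{diag}(J_*e)J_*p(e)\|\le\|\operatorname{diag}(J_*e)J_*(\tfrac12e-(I-\Pi)e)\|.$$

Let $e$ tend to some $e_0\in K$ with $J_*e_0\ne0$. The right side tends to $\frac12\|J_*e_0\|_4^2$, whereas $\|\operatorname{diag}(J_*e)J_*\Pi e\|\to\|J_*e_0\|_4^2$. So (4.1) fails for such $e$ near $e_0$.

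Thus all limiting directions of exceptional starting points lie in a closed null subset of the sphere. This implies density zero. □

Exceptional sequences do exist. For $n=1$, $m=0$, $w=0$ and $\ell=x-1$, every sequence started near $(1,0)$ with $s^0=0$ is exceptional.

### 4.2. The case $\delta>1$

For an ordinary sequence, define

$$\pi_k=\prod_{j<k}(1-\alpha_j/2),\qquad v^k=u^k/\pi_k,\qquad\xi^k=v^{k+1}-v^k.$$

For large $k$ we have $t_k\asymp\nu_k$ and $h_k\sim\nu_k^2/2$. Uniformly in $\sigma\in[0,1]$,

$$f(z^k+\sigma d_k)=(1-\sigma/2)u^k+\sigma r^k+O(\nu_k^2),\qquad\ell(z^k+\sigma d_k)=o(\nu_k^2). \tag{4.2}$$

Hence $\pi_{k+1}\xi^k=\alpha_kr^k+O(\nu_k^2)$. For every $\delta\in[1,2]$, (3.3) then gives

$$\|\xi^k\|\le C\|v^k\|,\qquad|v_i^k\xi_i^k|\le C(\sqrt\theta\,\nu_k^{\delta-1}+\nu_k)\|v^k\|^2. \tag{4.3}$$

The second bound says nothing about $\xi^k_i$ when $v_i^k$ is very small. Such a residual is almost invisible to $H'$, and one step can raise it to the size of the others. The starlike domains of [6, 8] exclude these jumps. We count them instead.

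**Lemma 4.2.** *For all $C,\eta>0$ and $W\in\mathbb N$ there is $\varepsilon>0$ with the following property. Let $v^0,\dots,v^W\in\mathbb R^n$, with $v^0\ne0$, and let $\xi^j=v^{j+1}-v^j$. If $\|\xi^j\|\le C\|v^j\|$ and $|v_i^j\xi_i^j|\le\varepsilon\|v^j\|^2$ for all $i$ and $j$, then $\|\xi^j\|>\eta\|v^j\|$ for at most $n$ indices $j$.*

*Proof.* Suppose not. Normalize the counterexamples by $\|v^0\|=1$ and pass to a limit as $\varepsilon\to0$. The limit satisfies $v_i^j\xi_i^j=0$, so a nonzero coordinate never changes. In particular, every $v^j$ is nonzero, and hence $\xi^j\ne0$ for at least $n+1$ indices. Each of these steps makes a new coordinate nonzero, which is impossible. □

**Theorem 4.2.** *Let $1<\delta\le2$, and let $\{z^k\}$ be ordinary.*

(i) *The vectors $f(z^k)/\pi_k$ converge to some $v\ne0$, and*

$$h_{k+1}/h_k=(1-\alpha_k/2)^2+o(1).$$

*If $\gamma$ is below a positive threshold independent of $z^0$, then $\alpha_k=1$ for large $k$, and $h_{k+1}/h_k\to1/4$.*

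(ii) *Suppose also that $\delta<2$, or that one of* (a)–(c) *in Lemma 2.1 holds. Then $(z^k-z^\infty)/\pi_k$ converges to some $e\ne0$, and*

$$\frac{\|z^{k+1}-z^\infty\|}{\|z^k-z^\infty\|}=1-\frac{\alpha_k}2+o(1).$$

*Put $\kappa=\|e\|^2/\|v\|_4^2$ and $\sigma_\*=4/(1+2\gamma\kappa)$. If $\sigma_\*\notin\{1,\rho,\rho^2,\dots\}$, then $\alpha_k$ is eventually the largest element of this set below $\sigma_\*$. Otherwise $\alpha_k\in\{\sigma_\*,\rho\sigma_\*\}$ for large $k$.*

*Proof.* (i) By Theorem 3.1, $\nu_k\to0$ geometrically. Fix $\eta$ and $W$. By (4.3), Lemma 4.2 applies to every sufficiently late block of $W$ steps. On such a block, $\|v^k\|$ grows by a factor of at most $(1+C)^n(1+\eta)^W$. As $\eta$ and $W$ are arbitrary, $\limsup\|v^k\|^{1/k}\le1$. Using (4.3) again, we find $\beta\in(0,1)$ and $C_2$ such that

$$|v_i^k\xi_i^k|\le C_2\beta^{2k}\qquad\text{for large }k.$$

Choose $\Lambda>0$ with $\Lambda-C_2/\Lambda\ge\Lambda\beta$. If $|v_i^k|>\Lambda\beta^k$ at some large $k$, then $|\xi_i^k|\le C_2\beta^k/\Lambda$ and $|v_i^{k+1}|>\Lambda\beta^{k+1}$. The inequality then persists, and $\sum_k|\xi_i^k|<\infty$. If this never happens, then $v_i^k\to0$. So $v^k$ converges to some $v$. By (4.3),

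$$\|v^{k+1}\|^2\ge(1-C\nu_k^{\delta-1})\|v^k\|^2,$$

and $\sum\nu_k^{\delta-1}<\infty$. Therefore $v\ne0$.

Now $\nu_k\asymp\pi_k$, $\xi^k\to0$ and $\alpha_k\ge\alpha_*$, so $r^k=o(\pi_k)$. By (4.2),

$$\|H(z^k+\sigma d_k)\|/h_k=(1-\sigma/2)^2+o(1)\qquad\text{uniformly in }\sigma\in[0,1]. \tag{4.4}$$

This gives the ratio. Since $\|d_k\|^2\le Ch_k$ with $C$ independent of $\gamma$, the unit step is eventually accepted if $\gamma C<3/4$.

(ii) Let $\Pi_N$ be the orthogonal projector onto $N=\ker\Phi'(z^\infty)$. Since $N\subset K$, applying $\Pi_N$ to (3.2) and using (3.3) gives

$$\|\Pi_Nd_k\|\le\mu_k^{-1}\|J_k\Pi_N\|\,\nu_k\|D_kr^k\|\lesssim\|J_k\Pi_N\|\,\nu_k^{2-\delta}.$$

By Theorem 3.1, $\|z^k-z^\infty\|\lesssim\nu_k$. Thus $\|J_k\Pi_N\|\lesssim\nu_k$. In cases (a)–(c), inequality (2.1) at $z^\infty$ improves this to $\|J_k\Pi_N\|\lesssim\nu_k^2$. Under either hypothesis, $\Pi_Nd_k=o(\pi_k)$.

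We also have $Ad_k=o(\pi_k)$ and $r^k=o(\pi_k)$, so $\Phi'(z^\infty)d_k/\pi_k\to(0,-v/2)$. Hence $d_k/\pi_k\to-e/2$, where $e\in N^\perp$ solves $\Phi'(z^\infty)e=(0,v)$. Summing the steps,

$$z^k-z^\infty=\sum_{j\ge k}(\pi_j-\pi_{j+1})(e+o(1))=\pi_k(e+o(1)).$$

Finally, $\|d_k\|^2/h_k\to\kappa/2$. By (4.4), test (2.3) takes the form

$$\sigma(\sigma/\sigma_*-1)+o(1)\le0. \tag{4.5}$$

So each fixed $\sigma<\sigma_*$ is eventually accepted, and each fixed $\sigma>\sigma_*$ is eventually rejected. □

### 4.3. The case $\delta=1$

Here the damping has the same order as the squared rows of $H'$, and it affects the limiting direction. If $\Phi'(z^*)$ is nonsingular, then $J_*$ maps $K$ bijectively onto $\mathbb R^n$, and we define

$$\kappa(e)=\|e\|^2/\|J_*e\|_4^2,\qquad e\in K\setminus\{0\}.$$

The critical points of $\kappa$ on the unit sphere of $K$ are the Z-eigenvectors [14] of the quartic form $\|J_*e\|_4^4$, with eigenvalues $\kappa(e)^{-2}$. Critical points on the sphere play a similar role for analytic gradient flows [9].

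**Theorem 4.3.** *Let $\delta=1$ and $\gamma\le\theta$.*

(i) *For each $\eta>0$ there is $\theta_0>0$ such that, if $\theta\le\theta_0$, every ordinary sequence satisfies $\limsup h_k^{1/k}\le1/4+\eta$.*

(ii) *Let $\Phi'(z^\*)$ be nonsingular, and let $\{z^k\}$ be an ordinary sequence with $(z^k-z^\*)/\|z^k-z^\*\|\to e$. Then $e$ is a critical point of $\kappa$ on the unit sphere of $K$, we have $\alpha_k=1$ for large $k$, and*

$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}=\lim_{k\to\infty}\sqrt{\frac{h_{k+1}}{h_k}}=\frac{1+\theta\kappa(e)}{2+\theta\kappa(e)}. \tag{4.6}$$

(iii) *Let $\Phi'(z^\*)$ be nonsingular, and let $e$ be a local maximizer of $\kappa$ on that sphere with negative definite Hessian. Then the situation in* (ii) *occurs, with this $e$, from an open set of starting points that has $z^\*$ in its closure.*

*Proof.* (i) By Lemma 3.1, $\alpha_*$ and the constants in (4.3) do not depend on $\theta$ or $\gamma$. Fix $\eta'>0$ and $W>n$. For small $\theta$, Lemma 4.2 shows that all but $n$ steps of each late block of length $W$ satisfy $\|\xi^k\|\le\eta'\|v^k\|$. At these steps $\|r^k\|\lesssim\eta'\nu_k$, so (4.2) gives

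$$\|H(z^k+d_k)\|\le(1/4+C\eta')h_k.$$

Also $\gamma\|d_k\|^2\le C\theta h_k$. Hence these are unit steps when $\eta'$ and $\theta$ are small. The other steps do not increase $h_k$. Thus $\limsup h_k^{1/k}\le(1/4+C\eta')^{1-n/W}$. Choose first $\eta'$ and $W$, and then $\theta_0$.

(ii) For $a\in K\setminus\{0\}$, define an operator on $K$, a number and a vector by

$$B(a)=\Pi J_*^T\operatorname{diag}(J_*a)^2J_*,\qquad\bar\mu(a)=\tfrac\theta2\|J_*a\|_4^2,$$

$$p(a)=-\tfrac12\big(B(a)+\bar\mu(a)I\big)^{-1}B(a)a .$$

The map $p$ is smooth and homogeneous of degree one, and $\|p(a)\|\le\|a\|/2$.

Given $z$, put $a=\Pi(z-z^*)$ and $\zeta=\|a\|+\|\ell\|/\|a\|^2$. For small $\zeta$ we have

$$u=J_*a+O(\|a\|^2),\quad J=J_*+O(\|a\|),\quad\mu=\bar\mu(a)(1+O(\zeta)),\quad(I-\Pi)d=O(\|a\|^2).$$

Projecting (3.2) onto $K$ and using (3.3), we obtain

$$d=p(a)+O(\zeta\|a\|),\qquad\|\ell+Ad\|\lesssim\|a\|^3. \tag{4.7}$$

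Along an ordinary sequence, $\zeta_k\to0$. If the directions converge to $e$, then $e\in K$, and $e+\alpha p(e)$ is parallel to $e$ for some $\alpha\ge\alpha_*$. Hence $p(e)=-\tau e$ for some $\tau$. By the definition of $p$, this forces $B(e)e=\lambda_0e$ with $\lambda_0=\|J_*e\|_4^4$. Since $4B(e)e$ is the gradient of the quartic form, $e$ is a critical point. Moreover,

$$\tau=\frac{\lambda_0}{2(\lambda_0+\bar\mu(e))}=\frac1{2+\theta\kappa(e)}.$$

As $a/\|a\|\to e$ and $\zeta\to0$, (4.7) gives

$$\frac{\|H(z+d)\|+\gamma\|d\|^2}{h}\to(1-\tau)^2+2\gamma\kappa(e)\tau^2. \tag{4.8}$$

This limit is below $1$ exactly when $1+2\gamma\kappa(e)<4+2\theta\kappa(e)$, which holds because $\gamma\le\theta$. So the unit step is accepted, and (4.6) follows from (4.7).

(iii) Keep the notation $\lambda_0$ and $\tau$, and write $B=B(e)$ and $\bar\mu=\bar\mu(e)$. The Hessian of the quartic form on the sphere at $e$ is $12B-4\lambda_0I$, restricted to $e^\perp\cap K$. By hypothesis, each eigenvalue $\lambda$ of $B$ on this space exceeds $\lambda_0/3$.

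Differentiate the identity $(B(a)+\bar\mu(a)I)p(a)=-\frac12B(a)a$ at $e$ in a direction $g\in e^\perp\cap K$. The derivative of $\bar\mu(a)$ vanishes, that of $B(a)e$ is $2Bg$, and that of $B(a)a$ is $3Bg$. Therefore

$$p'(e)g=-(\tfrac32-2\tau)(B+\bar\mu I)^{-1}Bg.$$

Consider the map $S(\omega)=(\omega+p(\omega))/\|\omega+p(\omega)\|$ on the sphere. Its derivative at the fixed point $e$ is symmetric, with eigenvalues

$$\frac{1}{1-\tau}\Big(1-(\tfrac32-2\tau)\frac{\lambda}{\lambda+\bar\mu}\Big).$$

This expression decreases in $\lambda$. It equals $1$ at $\lambda=\lambda_0/3$, and its limit as $\lambda\to\infty$ exceeds $-1/2$. So there is $\beta<1$ such that $\|S(\omega)-e\|\le\beta\|\omega-e\|$ near $e$.

Now put $\omega=a/\|a\|$ and consider the open set defined by

$$\|\omega-e\|<\eta_1,\qquad0<\|a\|<\eta_2,\qquad\|\ell\|<\|a\|^{5/2}.$$

Choose $\eta_1$ small and then $\eta_2$ small. On this set $\zeta\lesssim\|a\|^{1/2}$, and (4.8) shows that $\alpha=1$. By (4.7),

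$$\tfrac13\|a\|\le\|a_+\|\le(1-\tfrac\tau2)\|a\|,\qquad\|\ell_+\|\lesssim\|a\|^3,$$

$$\|\omega_+-e\|\le\beta\|\omega-e\|+C\|a\|^{1/2}.$$

Hence the set is invariant, and every sequence started in it is ordinary and has $\omega_k\to e$. □

The experiments in [7] use $\delta=1$ and $\theta=\gamma=10^{-4}$, and they need about 9 to 13 iterations to reach $\|H\|\le10^{-5}$. These counts are consistent with a reduction by a factor near $4$ per step.

## 5. Examples

The first example shows that, for $\delta=1$, the ratio can depend on the starting point in exponentially many ways.

**Theorem 5.1.** *For every $n$ there is a monotone wLCP with $w>0$ and a unique solution that has the following property. For $\delta=1$ and any $\gamma\le\theta$, at least $2^{n-1}$ different ratios (4.6) occur, each from an open set of starting points with the solution in its closure.*

*Proof.* Let $\mathbf 1$ be the all-ones vector, $c=(2,4,\dots,2^n)^T$, and $M=\varepsilon cc^T$ with $\varepsilon>0$ small. Take $m=0$, $w=\mathbf 1$, and the constraint $s-\mathbf 1=M(x-\mathbf 1)$. The problem is monotone and has the unique solution $x^*=s^*=\mathbf 1$. By Lemma 2.1, $\Phi'(z^*)$ is nonsingular.

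For $e=(g,Mg)\in K$, put $u=J_*e=\frac12(I+M)g$. In these coordinates,

$$\kappa=\frac{4\|u\|^2-8\varepsilon(c^Tu)^2+O(\varepsilon^2\|u\|^2)}{\|u\|_4^2}.$$

At $\varepsilon=0$, each direction $u\in\{\pm1\}^n$ is a nondegenerate local maximizer. By the implicit function theorem, these maximizers persist for small $\varepsilon$, with values

$$\big(4n-8\varepsilon(c^Tu)^2\big)/\sqrt n+O(\varepsilon^2).$$

The number $(c^Tu)^2$ determines $u\in\{\pm1\}^n$ up to sign. So there are $2^{n-1}$ different values, and Theorem 4.3(iii) applies to each. □

The second example shows that, for $\delta>1$, strict complementarity cannot be omitted from Theorem 3.1. Take

$$n=2,\quad m=0,\quad w=0,\qquad s_1=x_2,\quad s_2=-x_1. \tag{5.1}$$

This problem is monotone. Its solutions are the points of $\mathcal L$ with $x_1=0$ and $x_2\ge0$. On $\mathcal L$ we have $\|f\|_\infty\ge\max\{|x_1|,-x_2\}$, so $\Phi$ has a global error bound.

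**Theorem 5.2.** *Let $1<\delta\le2$, and fix any $\theta,\rho,\gamma\in(0,1)$. For every integer $j\ge0$, problem (5.1) has an open set of starting points, with $0$ in its closure, from which $z^k\to0$ and*

$$\|z^{k+1}\|/\|z^k\|\to1-\rho^j/2,\qquad h_{k+1}/h_k\to(1-\rho^j/2)^2 .$$

*Proof.* For $\beta>0$, let $e_\beta$ be the point with $x=(\beta,1)$ and $s=(1,-\beta)$. Both components of $f(e_\beta)$ are nonzero, and the partial derivatives of each $f_i$ in $x_i$ and $s_i$ are positive there. By monotonicity, $\Phi'(e_\beta)$ is nonsingular.

Put $\kappa(z)=\|z\|^2/\|f(z)\|_4^2$. Then $\kappa(e_\beta)\to\infty$ as $\beta\to0$, and $\kappa(e_\beta)\to1/2$ as $\beta\to\infty$. So $\sigma_*=4/(1+2\gamma\kappa(e_\beta))$ takes every value in $(0,2)$. Choose $\beta$ with $\rho^j<\sigma_*<\rho^{j-1}$.

Let $z$ have direction near that of $e_\beta$, with $\tau=\|z\|$ small and $\|\ell\|<\varepsilon\tau^2$. Since $\Phi$ is positively homogeneous, $\Phi'(z)z=\Phi(z)$. Also $H'=\operatorname{diag}(I,D)\Phi'$, so $\|H'^{-1}\|\lesssim1/\tau$. The Newton step for $H$ is

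$$d^N=-\Phi'(z)^{-1}(\ell,u/2)=-z/2+O(\tau^2).$$

Moreover, $d-d^N=-\mu(H'^TH'+\mu I)^{-1}d^N=O(\tau^{2\delta-1})$. With $\eta=\min\{1,2\delta-2\}$, this and (3.2) give

$$d=-z/2+O(\tau^{1+\eta}),\qquad\|\ell+Ad\|\lesssim\tau^3.$$

Hence, up to errors $O(\varepsilon+\tau^\eta)$, we have $\|H(z+\sigma d)\|/h=(1-\sigma/2)^2$ and $\|d\|^2/h=\kappa(z)/2$. As in (4.5), the line search returns $\alpha=\rho^j$, provided that $\varepsilon$, $\tau$ and the angle to $e_\beta$ are small.

Since $1-\alpha<(1-\alpha/2)^2$, for small $\tau$ we have

$$\|\ell_+\|\le(1-\alpha)\varepsilon\tau^2+C\tau^3<\varepsilon\|z_+\|^2.$$

The norm decreases geometrically, and the direction changes by $O(\tau^\eta)$ per step, which is summable. So all these conditions persist if the initial angle and norm are small enough. The first ratio follows. The same recursion gives $\|\ell(z^k)\|=o(\|z^k\|^2)$, and the second ratio follows by homogeneity of $f$. □

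## 6. Conclusions

For $w\ne0$, squaring the complementarity residuals destroys the error bound on which the superlinear analysis of Algorithm 2.1 rests. Under Assumption 2.1 the method converges locally, but only linearly from a set of starting points of density one. For $\delta>1$ we determined the asymptotic residual ratio of every ordinary sequence. For $\delta=1$ and $\gamma\le\theta$ we bounded the rate of every ordinary sequence, and we computed it exactly when $\Phi'(z^*)$ is nonsingular and the direction converges.

Two questions remain open. We do not know whether, for $\delta=1$, every ordinary sequence has a limiting direction. We also have no general description at degenerate solutions, where Theorem 5.2 shows that the line search can select infinitely many different ratios on a single problem.

## References

1. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong, Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.*, **45** (2019), 2771–2806.
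2. M. Dallas, Anderson acceleration for perturbed Newton methods, arXiv:2508.12513, 2025.
3. J. Y. Fan, Y. X. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing*, **74** (2005), 23–39.
4. A. Fischer, A. F. Izmailov, M. Jelitte, Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives, *Optimization Online*, 2023.
5. A. Fischer, A. F. Izmailov, M. V. Solodov, Unit stepsize for the Newton method close to critical solutions, *Math. Program.*, **187** (2021), 697–721.
6. A. Griewank, Starlike domains of convergence for Newton's method at singularities, *Numer. Math.*, **35** (1980), 95–111.
7. X. R. He, J. Y. Tang, A smooth Levenberg-Marquardt method without nonsingularity condition for wLCP, *AIMS Math.*, **7** (2022), 8914–8932.
8. A. F. Izmailov, A. S. Kurennoy, M. V. Solodov, Critical solutions of nonlinear equations: local attraction for Newton-type methods, *Math. Program.*, **167** (2018), 355–379.
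9. K. Kurdyka, T. Mostowski, A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. Math.*, **152** (2000), 763–792.
10. D. H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Method. Softw.*, **13** (2000), 181–201.
11. C. Oberlin, S. J. Wright, An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, *Math. Program.*, **117** (2009), 355–386.
12. F. A. Potra, Weighted complementarity problems: a new paradigm for computing equilibria, *SIAM J. Optim.*, **22** (2012), 1634–1654.
13. F. A. Potra, Sufficient weighted complementarity problems, *Comput. Optim. Appl.*, **64** (2016), 467–488.
14. L. Qi, Eigenvalues of a real supersymmetric tensor, *J. Symb. Comput.*, **40** (2005), 1302–1324.
15. J. Y. Tang, J. C. Zhou, A modified damped Gauss-Newton method for non-monotone weighted linear complementarity problems, *Optim. Method. Softw.*, 2021. https://doi.org/10.1080/10556788.2021.1903007
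16. H. Y. Wang, J. Y. Fan, Convergence rate of the Levenberg-Marquardt method under Hölderian local error bound, *Optim. Method. Softw.*, **35** (2020), 767–786.
17. N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing Suppl.*, **15** (2001), 239–249.
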